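# The Number of Randomly Selected Sensors Needed to Maintain a Kalman Filter Covariance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman filter runs on $n$ scalar sensors that are drawn once, independently, from a common distribution. We ask how large $n$ must be for an error covariance that starts below a prescribed matrix $U$ to stay below it, with a fixed confidence above $7/8$. The pool and the sampling distribution may be chosen freely, subject to a prescribed mean information matrix. For every linear time-invariant system with positive definite process noise, the answer is $N+O(N^{10/11})$, where $N$ is the largest root of
$$\sum_i(\sqrt N-\sqrt{\gamma_i})^{-2}=1.$$
Here the $\gamma_i$ are the positive eigenvalues of the information that $U$ demands, relative to the mean information of one draw. The lower bound assumes nothing else about the pool. Gaussian sensors are not optimal and can need twice as many draws. If only the average signal-to-noise ratio is prescribed, the optimal design follows a cube-root law, and independent sampling costs asymptotically at most four times as many sensors as deterministic design. When the bound is required only in steady state, we give upper and lower bounds for every system and sharp answers in special cases.

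**Keywords:** Sensor selection, Kalman filtering, Random matrix theory, Sample complexity

## I. Introduction

Sensor networks for environmental monitoring or traffic estimation may have too many candidate sensors for a combinatorial search. Drawing the sensors at random is an inexpensive alternative. Calle and Bopardikar [1] showed that such a draw comes with a high-probability semi-definite bound on the error covariance of the Kalman filter. They then tuned the sampling distribution to improve that bound.

This optimizes the output of one concentration inequality, and it leaves open what independent sampling itself can do. *Which semi-definite bounds can be guaranteed with $n$ independent draws, if the pool and the distribution are the best possible?* For bounds that must hold along the whole covariance recursion, we show that one scalar inequality decides the matter, up to a lower-order change in $n$.

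### A. Literature Review

Deterministic sensor selection for the Kalman filter is hard to approximate [2], and some of its fundamental limits appear in [3]. Sensors that are redrawn at every time step are studied in [4].

For a single draw, [1] and [5] use the Ahlswede–Winter inequality, and [6] refines it. These are sufficient conditions. They compare the sampled information with a scalar multiple of its mean, and they need at least order $m\log m$ draws when that mean has full rank $m$. Lower bounds on the smallest eigenvalue of a sample covariance matrix, such as [7]–[9], are also sufficient conditions. For vectors with independent, identically distributed (i.i.d.) entries, the limit of that eigenvalue is given by Bai and Yin [10].

Less is known about limits that hold for every distribution. The closest work is by Mourtada [11]. Using leave-one-out leverage scores, he shows that every isotropic distribution satisfies
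$$\mathbb E\operatorname{tr}\Big(\sum_{j\le n}z_jz_j^T\Big)^{-1}\ge \frac m{n-m+1},$$
which Gaussian vectors nearly attain. Srivastava and Trevisan [12] show that the Marchenko–Pastur condition number cannot be beaten in an adversarial online selection problem. Neither result treats a general matrix target.

Our converse uses the leave-one-out idea of [11] and a shifted inverse, as in the barrier method of [13] and [7]. Its treatment of pivotal samples follows the idea of the Margulis–Russo formula. The new step is a matrix weighting of the leave-one-out inequality, which yields the exact cost of each direction.

### B. Contributions

This paper makes three contributions. All of them assume positive definite process noise, a fixed confidence above $7/8$, and a freely designed pool.

First, we determine the least number of draws that maintains a given bound, for a given mean information matrix. The error is of lower order, uniformly over systems and dimensions. To our knowledge, no matching converse for general semi-definite targets was known.

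Second, we optimize the mean information under an average signal-to-noise ratio (SNR) budget. The worst-case price of independent sampling turns out to be asymptotically a factor of four.

Third, we bound the number of draws when only the steady state matters. We determine it asymptotically for scalar dynamics with a target proportional to the process noise, for targets far below the process noise, and for certain weakly driven oscillatory systems. The general steady-state problem remains open.

### C. Outline of the paper

Section II sets up the problems and Section III states the results. Section IV works through examples and Section V concludes. All proofs are in the appendix.

## II. Problem Formulation

### A. Notation

The symbol $\preceq$ denotes the semi-definite order, $^*$ the conjugate transpose, and $\overline\lambda(\cdot)$ the maximum eigenvalue. We fix a failure probability $\delta\in(0,1/8)$. The constant $c_0>0$ is absolute. The constant $C_\delta$ depends only on $\delta$ and may change between statements.

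### B. Sampling Scheme

A candidate sensor $(c,\sigma^2)$ is represented by $z=c/\sigma\in\mathbb R^m$, and its SNR is $\|z\|^2$. A *scheme* is a finite pool together with a sampling distribution. Equivalently, it is a finitely supported random vector $z$. Its *mean information* is $\mathbb E[Z]$, where $Z=zz^T$.

A selection $\mathcal S$ consists of $n$ independent copies $z_1,\dots,z_n$, which are kept for all time. We write
$$Y_{\mathcal S}=\sum_{j=1}^n z_jz_j^T .$$

### C. Model

The state and the normalized measurements obey
$$x_{t+1}=Ax_t+w_t,\qquad y_{j,t}=z_j^Tx_t+v_{j,t}.$$
The noises $w_t\sim\mathcal N(0,Q)$ and $v_{j,t}\sim\mathcal N(0,1)$ are mutually independent. The matrix $A\in\mathbb R^{m\times m}$ is arbitrary.

**Assumption 1.** $Q\succ0$.

### D. Sensor Selection for Kalman Filtering

The filtered error covariance satisfies
$$P_{\mathcal S,t}^{-1}=(AP_{\mathcal S,t-1}A^T+Q)^{-1}+Y_{\mathcal S}.\tag{1}$$
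It converges to a limit $P_{\mathcal S}\succ0$ when $(A,Y_{\mathcal S}^{1/2})$ is detectable. The event $\{P_{\mathcal S}\preceq U\}$ is understood to include detectability.

We say that $\mathcal S$ *maintains* $U\succ0$ if $P_{\mathcal S,-1}\preceq U$ implies $P_{\mathcal S,t}\preceq U$ for all $t\ge0$. The proofs of the steady-state upper bounds in [1], [5] and [6] establish this property.

### E. Problem Statement

**Problem 1.** Given $U\succ0$ and $W\succ0$, find the least $n$ for which some scheme with $\mathbb E[Z]=W$ maintains $U$ with probability at least $1-\delta$. Denote it by $n^*$.

**Problem 2.** Find the corresponding number $n^*_{\rm snr}$ when the constraint $\mathbb E[Z]=W$ is replaced by $\mathbb E\|z\|^2\le s$, for a given $s>0$.

**Problem 3.** Find the corresponding number $n^*_\infty$ when, in Problem 1, only $P_{\mathcal S}\preceq U$ is required.

## III. Main Results

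### A. The Sampling Threshold

Define the *demand* of $U$, and a family of Hermitian matrices indexed by complex $|\zeta|\le1$, by
$$D=U^{-1}-(AUA^T+Q)^{-1},$$
$$D_\zeta=(1-|\zeta|^2)U^{-1}-(I-\zeta A)^*Q^{-1}(I-\zeta A).$$

**Lemma 1 (Deterministic Conditions).**

1. A selection maintains $U$ if and only if $Y_{\mathcal S}\succeq D$. In that case $P_{\mathcal S}\preceq U$.
2. If $P_{\mathcal S}\preceq U$, then $Y_{\mathcal S}\succeq D_\zeta$ for all $|\zeta|\le1$.

For any Hermitian $D$ and any $W\succ0$, let $\gamma_1\ge\dots\ge\gamma_r>0$ be the positive eigenvalues of $W^{-1/2}DW^{-1/2}$. Define the *load*
$$F(x)=\sum_{i=1}^r\frac1{(\sqrt x-\sqrt{\gamma_i})^2},\qquad x>\gamma_1.\tag{2}$$
Let $N=N(D,W)$ be the unique solution of $F(N)=1$. Then $N>\max\{\gamma_1,r\}$. If $r=0$, no sensors are needed and we set $N=0$. Theorems 1–4 assume $r\ge1$.

**Theorem 1 (Converse).** Let $D$ be Hermitian and $\eta\in(0,1)$. Every scheme with $\mathbb E[Z]\preceq W$ satisfies the following.

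1. If $\max\{n,\gamma_1\}\le(1-\eta)N$, then $\mathbb P[Y_{\mathcal S}\succeq D]\le3e^{-c_0\eta^{11}N}$.
2. If $n\le\gamma_1-1$, then $\mathbb P[Y_{\mathcal S}\succeq D]\le7/8$.

**Theorem 2 (Construction).** Let $D$ be real symmetric, $\eta\in(0,1)$ and $n\ge(1+\eta)N$. There is a scheme with $\mathbb E[Z]=W$ such that
$$\mathbb P[Y_{\mathcal S}\succeq D]\ge1-3n\,e^{-c_0\eta^5n}.$$

Together, these solve Problem 1.

**Theorem 3 (Sharp Threshold).** Let $D$ be the demand of $U$ and $N=N(D,W)$. For all $m$, all $A$, and all $Q,U,W\succ0$,
$$|n^*-N|\le C_\delta N^{10/11}.$$

**Remark 1.** Each term of (2) is a share of the sampling probability. The scheme of Theorem 2 groups directions with similar $\gamma_i$, and each sensor observes only one group. Direction $i$ adds about $(\sqrt n-\sqrt{\gamma_i})^{-2}$ to the probability of its group. Theorem 1 shows that sensors which observe several groups cannot do better to leading order.

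**Remark 2.** The converse does not need the hypothesis $Z\preceq\rho\,\mathbb E[Z]$ of [1]. It applies to every sampling distribution on a given pool, and hence limits any refinement of the concentration inequality used there. A given pool need not attain it. The pool in Theorem 2 is designed for the target and may be very large.

### B. Optimal Sampling Scheme

Let $d_1\ge\dots\ge d_r>0$ be the positive eigenvalues of the demand $D$, and define
$$N_{\rm snr}=\max_{\mu>0}\ \frac{\sum_{i=1}^r(d_i^{1/3}+\mu)^3}{s+\mu^3}.\tag{3}$$

**Theorem 4 (Cube-Root Law).** For all $m$, all $A$, all $Q,U\succ0$ and all $s>0$,
$$|n^*_{\rm snr}-N_{\rm snr}|\le C_\delta N_{\rm snr}^{10/11}.$$
The upper bound is attained with a mean information matrix that is diagonal in an eigenbasis of $D$. Its nonzero entries are
$$w_i=d_i^{1/3}(d_i^{1/3}+\mu)^2/N_{\rm snr},$$
where $\mu$ is a maximizer in (3).

**Corollary 1 (Price of Independence).** Suppose that $k$ fixed sensors with average SNR at most $s$ have steady-state covariance $P$. Then some scheme with $\mathbb E\|z\|^2\le s$ achieves $\mathbb P[P_{\mathcal S}\preceq P]\ge1-\delta$ with at most $4k+C_\delta k^{10/11}$ draws. No constant smaller than $4$ works for all systems.

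### C. Steady-State Solution Guarantees

Let $N=N(D,W)$ as before, and let $N_\infty=\sup_{|\zeta|\le1}N(D_\zeta,W)$.

**Theorem 5 (Steady-State Bounds).** For all $m$, all $A$, and all $Q,U,W\succ0$,
$$N_\infty-C_\delta N_\infty^{10/11}\le n^*_\infty\le N+C_\delta N^{10/11}.$$
Moreover:

1. If $A$ is a multiple of $I$ and $U$ is a multiple of $Q$, then $N_\infty=N$.
2. If $U\preceq\kappa Q$ with $\kappa<1$, then $N_\infty\ge(1-\kappa)N$ for every $A$.

The upper bound is not always sharp. In the next result, the loads at distinct frequencies do not add, because the same draws can serve all of them.

**Theorem 6 (Reuse Across Frequencies).** Let $A$ be orthogonal, let $W\succ0$ commute with $A$, and let $d>0$. For $0<\ell<1/d$, set
$$U=\ell I,\qquad Q=qI,\qquad q=\frac{d\ell^2}{1-d\ell},$$
so that $D=dI$. For each eigenvalue $\omega$ of $A$, let $W_\omega$ be the restriction of $W$ to its complex eigenspace. Put $\widehat N=\max_\omega N(dI,W_\omega)$ and assume $\widehat N\ge\log^2m$.

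Then there is $\ell_0=\ell_0(A,W,d,\delta)>0$ such that, for all $\ell<\ell_0$,
$$|n^*_\infty-\widehat N|\le C_\delta\widehat N^{10/11}.$$

**Remark 3.** The constants and the exponent $10/11$ are not optimized. The theorems identify leading terms and are not intended as numerical certificates for small networks.

## IV. Examples

The following examples are analytical.

**Equal demands.** If all $r$ values $\gamma_i$ equal $\gamma$, then $N=(\sqrt\gamma+\sqrt r)^2$. This is the Bai–Yin edge [10], which Gaussian sensors attain. The next two examples show that this case does not predict the general answer.

**Gaussian sensors can lose a factor of two.** Let $W=I_{k+1}$ and $D=\operatorname{diag}(k,1,\dots,1)$. By (2), $N/k\to1$ as $k\to\infty$. The event $Y_{\mathcal S}\succeq D$ forces $1/(Y_{\mathcal S}^{-1})_{11}\ge k$. For $z\sim\mathcal N(0,I)$, the left side is $\chi^2_{n-k}$, so Gaussian sensors need at least $(2-o(1))k$ draws.

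**No single subspace explains the threshold.** Applying the equal-demand case to the $j$ leading directions gives the lower bound $\max_j(\sqrt{\gamma_j}+\sqrt j)^2$. If $\sqrt{\gamma_j}=\sqrt k-\sqrt j$ for $1\le j<k$, this bound equals $k$. However,
$$F(2k)\to\int_0^1\frac{2y\,dy}{(\sqrt2-1+y)^2}=2\log(2+\sqrt2)-\sqrt2>1,$$
so $N>2k$ for large $k$.

**The maximum eigenvalue metric.** The requirement $\overline\lambda(P_{\mathcal S,t})\le\ell$ corresponds to $U=\ell I$. If $Q=qI$ and $A$ has singular values $a_i$, the eigenvalues of the demand are $1/\ell-1/(\ell a_i^2+q)$. Substituting the positive ones in (3) gives the leading-order number of draws needed to maintain this level.

**Fewer sensors than states.** In Theorem 6, let $W=I$ and let $A$ have $k$ distinct eigenvalues of equal multiplicity. Maintaining $U$ takes about $(\sqrt d+\sqrt m)^2$ draws. For small $\ell$, meeting it in steady state takes about $(\sqrt d+\sqrt{m/k})^2$, which can be far below $m$.

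## V. Conclusion

With a freely designed pool and a fixed confidence above $7/8$, independent sampling can maintain a covariance bound precisely when its load is at most one, up to a lower-order change in the number of draws. This criterion gives the asymptotically optimal use of an SNR budget and a sharp factor of four relative to deterministic design.

Two problems remain open. One is the leading term of $n^*_\infty$ for a general system. The other is the joint cost of upper and lower covariance bounds.

## Appendix

We use the following known facts.

**(F1)** If $BB^*\succ0$, then $(By)^*(BB^*)^{-1}(By)\le\|y\|^2$, because $B^*(BB^*)^{-1}B$ is an orthogonal projection.

**(F2)** Let $\Pi$ be a Poisson process with finite intensity $\nu$. Points are counted with multiplicity, and $\Pi-z$ denotes removal of one copy of $z$. For $f\ge0$, the Mecke formula [14] states that
$$\mathbb E\sum_{z\in\Pi}f(z,\Pi-z)=\int\mathbb E f(z,\Pi)\,d\nu(z).$$
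For bounded $g$, we also have $\log\mathbb E\exp\sum_{z\in\Pi}g(z)=\int(e^g-1)\,d\nu$.

**(F3)** For $k\ge b$ and $t>0$, the smallest singular value of a $k\times b$ standard Gaussian matrix exceeds $\sqrt k-\sqrt b-t$ with probability at least $1-e^{-t^2/2}$ [15, Theorem II.13].

**(F4)** If $X_1,\dots,X_n\ge0$ are independent with means at most one, then $\mathbb P[\sum_jX_j\ge n+1]\le7/8$. This is Feige's inequality [16] with the constant of [17].

We also need three properties of $N$. The function
$$xF(x)=\sum_i\big(1-\sqrt{\gamma_i/x}\big)^{-2}$$
is decreasing. By the Courant–Fischer theorem, $N(D,W)$ is nondecreasing in $D$ and cannot increase when $D$ and $W$ are both compressed to a subspace. Finally,
$$N(\theta D,W)\ge\theta N(D,W),\qquad 0<\theta\le1,\tag{4}$$
because the load of $\theta D$ at $\theta N$ is $1/\theta$.

### A. Proof of Lemma 1

Apply (F1) with $B=[AP^{1/2},\ Q^{1/2}]$ and $y=(\zeta P^{-1/2}x,\ Q^{-1/2}(I-\zeta A)x)$, so that $By=x$. For every $P\succ0$, this gives
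$$P^{-1}-(APA^T+Q)^{-1}\succeq(1-|\zeta|^2)P^{-1}-(I-\zeta A)^*Q^{-1}(I-\zeta A).$$
Taking $P=P_{\mathcal S}\preceq U$ proves the second claim. Taking $P=U$ shows that $D\succeq D_\zeta$.

The update (1) is order preserving. Hence $U$ is maintained exactly when its image is at most $U$, which is the condition $Y_{\mathcal S}\succeq D$.

Assume this condition, and let $Ax=\omega x$ with $x\ne0$ and $|\omega|\ge1$. With $\zeta=\theta/\omega$ and $\theta<1$ close to one,
$$x^*Y_{\mathcal S}x\ge(1-\theta^2)\,x^*U^{-1}x-(1-\theta)^2\,x^*Q^{-1}x>0.$$
Thus the selection is detectable, and letting $t\to\infty$ gives $P_{\mathcal S}\preceq U$. ∎

### B. Proof of Theorem 1

The main step treats a Poisson number of bounded vectors.

**Lemma 2.** Let $H$ be an $r\times r$ Hermitian matrix with eigenvalues $h_i\in(0,1)$. Put $u_i=(1-\sqrt{h_i})^{-1}$ and $K=\sum_iu_i^2$, and let $u\ge\max_iu_i$. Let $\Pi$ be a Poisson process on $\mathbb C^r$ whose intensity $\nu$ is finitely supported in $\{\|z\|^2\le\tau\}$. Suppose that, for some $\beta\in(0,1)$,
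$$\int zz^*\,d\nu\preceq I,\qquad \nu(\mathbb C^r)\le(1-\beta)K.$$
Then $Y=\sum_{z\in\Pi}zz^*$ satisfies
$$\mathbb P[Y\succeq H]\le\exp\left(-\frac{\beta^4K}{768\,u^2(2+u^2\tau)}\right).$$

*Proof.* Assume that $H$ is diagonal. Let $\chi(\Pi)$ be the indicator of $\{Y\succeq H\}$, and suppose that $p=\mathbb E\chi>0$.

*Step 1: Lowering the target.* Set $\alpha=\beta/4$ and
$$T=(1-\alpha)\operatorname{diag}(u_i-1),\qquad V=I+T,\qquad H'=T^2V^{-2}.$$
The diagonal entries $v_i$ of $V$ lie in $[(1-\alpha)u_i,\,u_i]$. The entries $h_i'$ of $H'$ satisfy
$$\sqrt{h_i}-\sqrt{h_i'}=\frac1{v_i}-\frac1{u_i}=\frac{\alpha\sqrt{h_i}}{v_i}.$$
Therefore $H-H'\succeq(2\alpha/u)H'\succ0$.

When $\chi=1$, define $J=Y-H'$ and $G=G(\Pi)=J^{-1}$. Then $J\succeq(2\alpha/u)H'$, so
$$TGT\preceq\frac u{2\alpha}V^2.\tag{5}$$
Every $z\in\Pi$ satisfies $zz^*\preceq J+H'\preceq(u/\alpha)J$, so $z^*Gz\le u/\alpha$. Since $Vz=z+Tz$,
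$$z^*VGVz\le2z^*Gz+2z^*TGTz\le g(z):=\frac u\alpha\big(2+\|Vz\|^2\big).\tag{6}$$

*Step 2: A weighted trace bound.* The matrix $J^{1/2}VJ^{-1/2}$ has the same eigenvalues as $V$. By Schur's inequality, its squared Frobenius norm $\operatorname{tr}(VGVJ)$ is at least $\operatorname{tr}V^2$. Also $VH'V=T^2$. Hence, when $\chi=1$,
$$\sum_{z\in\Pi}z^*VGVz=\operatorname{tr}\big(VGV(J+H')\big)\ge\operatorname{tr}V^2+\operatorname{tr}(TGT).\tag{7}$$

*Step 3: Removing one point.* Suppose that $\chi(\Pi-z)=1$, so that $J_z=J-zz^*\succ0$. Applying (F1) with $B=[J_z^{1/2},\ z]$ and $y=(J_z^{-1/2}Tz,\ 1)$ gives
$$z^*VGVz\le1+z^*T\,G(\Pi-z)\,Tz.\tag{8}$$
Use (8) for these points and (6) for the remaining, pivotal, points. Since $\chi(\Pi-z)\le\chi(\Pi)$, inequality (7) yields
$$\begin{aligned}\chi(\Pi)\big[\operatorname{tr}V^2+\operatorname{tr}(TGT)\big]\le{}&\sum_{z\in\Pi}\chi(\Pi-z)\big[1+z^*T\,G(\Pi-z)\,Tz\big]\\&+\sum_{z\in\Pi}\big[\chi(\Pi)-\chi(\Pi-z)\big]g(z),\end{aligned}$$
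where terms with a vanishing indicator are zero.

By (F2) and $\int zz^*d\nu\preceq I$, the first sum has expectation at most
$$p\,\nu(\mathbb C^r)+\mathbb E[\chi\operatorname{tr}(TGT)].$$
By (F2) again, the second has expectation $\mathbb E[\chi X]$, where
$$X=\sum_{z\in\Pi}g(z)-\int g\,d\nu.$$
The term $\mathbb E[\chi\operatorname{tr}(TGT)]$ is finite by (5), and it cancels. As $\operatorname{tr}V^2\ge(1-\beta/2)K$, we obtain
$$\mathbb E[X\mid\chi=1]\ge\operatorname{tr}V^2-\nu(\mathbb C^r)\ge\Delta:=\beta K/2.\tag{9}$$

*Step 4: Bounding the probability.* We have
$$\int g\,d\nu\le a:=\frac{3uK}\alpha,\qquad 0\le g\le b:=\frac u\alpha(2+u^2\tau)$$
on the support of $\nu$. Put $\theta=\Delta/(2ab)$, so that $\theta b\le1$. Using (F2) and $e^x-1-x\le x^2$ on $[0,1]$, we get $\mathbb Ee^{\theta X}\le e^{\theta^2ab}$.

Conditional Jensen's inequality and (9) give $\mathbb Ee^{\theta X}\ge pe^{\theta\Delta}$. Thus $p\le e^{-\Delta^2/(4ab)}$, which is the stated bound. ∎

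*Proof of the first claim of Theorem 1.* Choose $B\in\mathbb C^{m\times r}$ with $B^*WB=I$ and $B^*DB=\operatorname{diag}(\gamma_i)$. Let $n'=(1-\eta/2)N$ and $H=\operatorname{diag}(\gamma_i/n')$.

Let $\Pi$ consist of a Poisson$(n')$ number of independent copies of $B^*z/\sqrt{n'}$. Its intensity $\nu$ has mass $n'$ and second moment matrix at most $I$. By the Chernoff bound, $\Pi$ has fewer than $n$ points with probability at most $e^{-\eta^2N/8}$. Therefore
$$\mathbb P[Y_{\mathcal S}\succeq D]\le\mathbb P[Y\succeq H]+e^{-\eta^2N/8}.$$
Since $\gamma_1/n'\le1-\eta/2$, we may take $u=4/\eta$. Moreover, $K=n'F(n')\ge NF(N)=N$.

Set $\tau=16u^2/\eta$ and $k=\eta N/(4u^2)$. Call a point *heavy* if its squared norm exceeds $\tau$. The number of heavy points is Poisson with mean at most $r/\tau\le k/4$. It exceeds $k$ with probability at most
$$e^{-k+(e-1)k/4}\le e^{-\eta^3N/128}.$$

Condition on a configuration of at most $k$ heavy points, and compress to their orthogonal complement. The heavy points vanish. The other points are independent of them, so their projections form a Poisson process. This process has mass at most $n'$, second moment matrix at most $I$, and squared norms at most $\tau$.

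By Cauchy interlacing, the compression of $H$ has eigenvalues in $(0,\gamma_1/n']$, and its value of $K$ is
$$\widetilde K\ge K-ku^2\ge(1-\eta/4)N.$$
In particular, $n'\le(1-\eta/4)\widetilde K$. Apply Lemma 2 with $\beta=\eta/4$. Since $u^2(2+u^2\tau)=O(\eta^{-7})$, the conditional probability of $Y\succeq H$ is at most $e^{-c_0\eta^{11}N}$. Adding the three probabilities proves the claim.

*Proof of the second claim.* Let $y$ be the first column of $B$. The variables $X_j=|y^*z_j|^2$ have means at most one. The event $Y_{\mathcal S}\succeq D$ forces $\sum_jX_j\ge\gamma_1\ge n+1$, so (F4) applies. ∎

### C. Proof of Theorem 2

After a real congruence, $W=I$ and $D$ is diagonal with leading entries $\gamma_1,\dots,\gamma_r$. Put $\kappa=\eta/4$. Then $\sqrt N\le(1-\kappa)\sqrt n$, so
$$\sqrt n-\sqrt{\gamma_1}\ge\kappa\sqrt n,\qquad F(n)\le N/n\le1-\kappa.$$
Let $b=\lfloor\kappa^3n/2\rfloor$ and $t=\kappa\sqrt b/10$. If $b=0$, the claim is vacuous for small $c_0$. Otherwise $t^2\ge\kappa^5n/400$.

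Split $\{1,\dots,r\}$ into consecutive groups of size $b$, the last possibly smaller. Let $\bar\gamma_a$ be the largest $\gamma_i$ in group $a\ge1$, and set
$$\pi_a=\frac{(\sqrt b+2t)^2}{(\sqrt n-\sqrt{\bar\gamma_a})^2}.$$
For $a\ge2$, the value $\bar\gamma_a$ is at most each of the $b$ values in the preceding group. Hence
$$\sum_{a\ge1}\pi_a\le\Big(1+\frac\kappa5\Big)^2\Big(\frac b{\kappa^2n}+F(n)\Big)\le\Big(1+\frac\kappa2\Big)\Big(1-\frac\kappa2\Big)<1.$$
Give the remaining probability $\pi_0$ to a group, possibly empty, that contains the other $m-r$ coordinates.

To draw $z$, choose group $a$ with probability $\pi_a$. Take independent $\mathcal N(0,1/\pi_a)$ entries on that group and zeros elsewhere. Then $\mathbb E[Z]=I$, and $Y_{\mathcal S}$ is block diagonal with blocks $Y_a$.

Let $n_a$ count the draws from group $a\ge1$. Except with probability $e^{-t^2/2}$, the Chernoff bound gives
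$$\sqrt{n_a}>\sqrt{n\pi_a}-t=\sqrt b+t+\sqrt{\pi_a\bar\gamma_a}.$$
Given such an $n_a$, (F3) yields $Y_a\succ\bar\gamma_aI$ except with probability $e^{-t^2/2}$. There are at most $r\le n$ such groups, so all these inequalities hold except with probability $2ne^{-t^2/2}$. They imply $Y_{\mathcal S}\succeq D$, because $D\preceq0$ on group $0$.

To make the pool finite, replace each Gaussian entry by a normalized sum of independent signs with the same variance. This preserves $\mathbb E[Z]$ and the block structure. The event $\{Y_a\succ\bar\gamma_aI\text{ for all }a\ge1\}$ is open. By the central limit theorem, its failure probability is at most $3ne^{-t^2/2}$ once enough signs are used. ∎

### D. Proof of Theorem 3

By Lemma 1, the relevant event is $Y_{\mathcal S}\succeq D$.

For the lower bound, choose $C$ with $3e^{-c_0C^{11}}\le7/8$, and put $\eta=CN^{-1/11}$. If $\eta\ge1$, there is nothing to prove. Otherwise, suppose that $n\le(1-\eta)N-1$. Then either $\gamma_1\le(1-\eta)N$ or $n\le\gamma_1-1$. In both cases, Theorem 1 bounds the success probability by $7/8<1-\delta$. Thus $n^*\ge N-(C+1)N^{10/11}$.

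For the upper bound, apply Theorem 2 with $\eta=N^{-1/11}$ and $n=\lceil(1+\eta)N\rceil$. The failure probability is at most $3ne^{-c_0N^{6/11}}$, which is below $\delta$ once $N\ge N_0(\delta)$. For smaller $N$, take $\eta=1/2$ and a sufficiently large $n$ that depends only on $\delta$. ∎

The same lower bound holds for every Hermitian $D$ and every scheme with $\mathbb E[Z]\preceq W$. The same upper bound holds for every real symmetric $D$. We use these forms below, together with the fact that $x-C_\delta x^{10/11}$ is increasing wherever it is positive.

### E. Proof of Theorem 4 and Corollary 1

We first show that $N(D,W)\ge N_{\rm snr}$ whenever $W\succ0$ and $\operatorname{tr}W\le s$. Compressing to the positive eigenspace of $D$ increases neither $N$ nor $\operatorname{tr}W$. We may therefore assume $D\succ0$.

The matrix $D^{-1/2}WD^{-1/2}$ has eigenvalues $1/\gamma_i$. The rearrangement inequality for traces gives $s\ge\operatorname{tr}W\ge\sum_id_i/\gamma_i$. With $x_i=\sqrt{\gamma_i/N}\in(0,1)$, the equation $F(N)=1$ reads $N=\sum_i(1-x_i)^{-2}$. For every $\mu>0$, Hölder's inequality now gives
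$$N(s+\mu^3)\ge\sum_i\left[\frac{d_i}{x_i^2}+\frac{\mu^3}{(1-x_i)^2}\right]\ge\sum_i(d_i^{1/3}+\mu)^3.$$
Hence $N\ge N_{\rm snr}$.

For any admissible scheme, apply this inequality and the lower bound of Theorem 3 with $W=\mathbb E[Z]+\varepsilon I$ and budget $s+m\varepsilon$. Since (3) is continuous in $s$, letting $\varepsilon\to0$ proves the lower bound on $n^*_{\rm snr}$.

The ratio in (3) increases near $\mu=0$ and approaches $r$ from above as $\mu\to\infty$. It therefore has a positive maximizer, at which stationarity gives
$$\mu^2N_{\rm snr}=\sum_i(d_i^{1/3}+\mu)^2,\qquad sN_{\rm snr}=\sum_id_i^{1/3}(d_i^{1/3}+\mu)^2.$$
The second identity says that $\sum_iw_i=s$. With $\gamma_i=d_i/w_i$, we have $\sqrt{\gamma_i/N_{\rm snr}}=d_i^{1/3}/(d_i^{1/3}+\mu)$, so the first identity says that $F(N_{\rm snr})=1$. Applying the upper bound of Theorem 3 on the positive eigenspace proves Theorem 4.

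For Corollary 1, take $U=P$. Its demand is the information matrix of the $k$ fixed sensors, so $r\le k$ and $\sum_id_i\le ks$. The inequality $(a+b)^3\le4(a^3+b^3)$ for $a,b\ge0$ gives $N_{\rm snr}\le4k$. Theorem 4 and Lemma 1 then give the stated number of draws.

For sharpness, let $A=0$ and use the $k=m$ sensors $\sqrt s\,e_i$. Then $P_{\mathcal S}\preceq P$ is equivalent to $Y_{\mathcal S}\succeq sI$. Taking $\mu=s^{1/3}$ shows that $N_{\rm snr}=4k$. ∎

### F. Proof of Theorem 5

The two general bounds follow from Lemma 1 and Theorem 3, with the lower bound applied to each $D_\zeta$. Since $D_\zeta\preceq D$, we have $N_\infty\le N$.

Let $A=aI$ and $U=\ell Q$. Then $D$ is a multiple of $Q^{-1}$, and we may assume $D\succ0$. For $\zeta=a\ell/(a^2\ell+1)$, substitution gives $D_\zeta=D$. Positivity of this matrix forces $|\zeta|<1$, so $N_\infty=N$.

If $U\preceq\kappa Q$, then
$$D_0=U^{-1}-Q^{-1}\succeq(1-\kappa)U^{-1}\succeq(1-\kappa)D.$$
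The last claim follows from (4). ∎

### G. Proof of Theorem 6

*Lower bound.* Take $\zeta=\bar\omega\,\ell/(\ell+q)$. The compression of $D_\zeta$ to the eigenspace of $\omega$ equals $dI$. Hence $N_\infty\ge\widehat N$, and Theorem 5 applies for every $\ell$.

*The scheme.* For each eigenvalue $\omega$, let the columns of $B_\omega$ be an orthonormal basis of its eigenspace that diagonalizes $W_\omega$. Choose these bases so that $B_{\bar\omega}=\overline{B_\omega}$. In particular, they are real for $\omega=\pm1$.

Let $\eta\in(0,1)$ and $n\ge(1+\eta)^2\widehat N$. By (4), Theorem 2 applies to the target $(1+\eta)dI$ with mean information $W_\omega$. For $\operatorname{Im}\omega\ge0$, let $\xi_\omega$ be the resulting real random vector. Let $\phi_\omega$ be uniform on $\{\pm1\}$ if $\omega$ is real, and on $\{\pm1,\pm\mathrm i\}$ otherwise. Take all these variables independent, put $\xi_{\bar\omega}=\xi_\omega$ and $\phi_{\bar\omega}=\overline{\phi_\omega}$, and define
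$$z=\sum_\omega\phi_\omega B_\omega\xi_\omega .$$
This vector is real and finitely supported. Since $\mathbb E[\phi_\omega\overline{\phi_{\omega'}}]=0$ for $\omega\ne\omega'$, it satisfies $\mathbb E[Z]=W$.

The phases cancel in the diagonal blocks of $Y_{\mathcal S}$. Thus, except with probability $3mn\,e^{-c_0\eta^5n}$,
$$B_\omega^*Y_{\mathcal S}B_\omega\succeq(1+\eta)dI\quad\text{for every }\omega.\tag{10}$$
As $m\le e^{\sqrt{\widehat N}}$, the choices of $\eta$ in the proof of Theorem 3 make this failure probability at most $\delta$ for some $n\le\widehat N+C_\delta\widehat N^{10/11}$. The scheme does not depend on $\ell$.

*The steady state.* Fix an outcome that satisfies (10), and let $Y_0$ be the block-diagonal part of $Y_{\mathcal S}$ with respect to the eigenspaces. It is real symmetric, and $Y_0\succeq(1+\eta)dI$.

The map $X\mapsto X-AXA^T$ multiplies the $(\omega,\omega')$ block by $1-\omega\overline{\omega'}$, which is nonzero off the diagonal. Hence
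$$X-AXA^T=Y_{\mathcal S}-Y_0$$
has a Hermitian solution. Taking its real part and adding a multiple of $I$, we may assume that $X$ is real and $X\succeq0$.

Put $\Omega=\ell^{-1}I+X$ and $U'=\Omega^{-1}\preceq U$. Since $A$ is orthogonal and $x/(1+qx)\ge x-qx^2$ for $x\ge0$, the demand of $U'$ satisfies
$$\Omega-(AU'A^T+qI)^{-1}\preceq\Omega-A\Omega A^T+q\|\Omega\|^2I=Y_{\mathcal S}-Y_0+\frac{d\,(1+\ell\|X\|)^2}{1-d\ell}\,I.$$
For small $\ell$, the right side is at most $Y_{\mathcal S}$. Lemma 1 then gives $P_{\mathcal S}\preceq U'\preceq U$. There are finitely many outcomes, so a single $\ell_0>0$ works for all those that satisfy (10). ∎
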